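# Identification and estimation of common paths in multiple-subject vector autoregressive models from a bounded number of time points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-subject vector autoregression (multi-VAR) model splits the transition matrix of each subject into common and unique paths. Existing guarantees for the common paths require series long enough to fit every subject separately. It is shown that the length needed does not grow with the dimension $d$. If the subjects share an unknown innovation density, four time points identify the common paths and the mean transition matrix, without sparsity or stationarity. Three time points do not. For Gaussian innovations with subject-specific diagonal covariances, ten time points identify the whole distribution of every path across subjects, although $d$ time points do not identify the distribution of the matrix. An estimator based on ten time points is constructed. For fixed sparsity, it needs a number of subjects polynomial in $d$, and polynomial growth is unavoidable. If the innovation correlations vary across subjects, $d-2$ time points do not identify the common paths. Two still identify the proportion of subjects who have a given path, provided its nonzero values are bounded away from zero.

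## 1 Introduction

### 1.1 Multiple-Subject Time Series of Short Length

Studies in psychology and neuroscience often record many variables on many people, but only for a short time. The multi-VAR model (Fisher et al., 2022) gives subject $k\in[K]:=\{1,\dots,K\}$ a $d\times d$ transition matrix $\Phi^{(k)}$, whose entries are called *paths*, and writes
$$\Phi^{(k)}=\alpha^{(0)}+\alpha^{(k)}.$$
Here $\alpha^{(0)}$ holds the *common paths* and $\alpha^{(k)}$ the *unique paths*. Kim, Fisher and Pipiras (2025), following Maity et al. (2022), take each common path to be the average over a majority of subjects whose values lie close together. They estimate it by aggregating debiased Lasso fits, and they test its significance as well as the homogeneity and nullity of the individual paths.

Their motivation is that the sample length $T$ is short relative to $d$. Their theory, however, assumes $s\log d=o(\sqrt T)$, where $s$ bounds the sparsity of the transition matrix and of the rows of the stationary precision matrix. Every subject can then be analyzed alone. This leaves open how far subjects can be substituted for time points.

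A count suggests that $T$ must exceed $d$. Each equation of each subject has $d$ coefficients and only $T-1$ observations. Pooling regressors across subjects is no obvious remedy, because the regressors are generated by the unknown coefficients. We show that the count gives the right order for the distribution of the whole matrix, but fails for the common paths.

### 1.2 Related Works

In the multi-VAR literature, identification means recovering $\alpha^{(0)}$ from the matrices $\Phi^{(1)},\dots,\Phi^{(K)}$. Fan et al. (2026) give a sharp majority condition for this, with error bounds that again require long individual series. We ask what is determined by the law of short series, from which no $\Phi^{(k)}$ can be recovered.

For panels with correlated random coefficients and strictly exogenous regressors, Chamberlain (1992), Arellano and Bonhomme (2012) and Graham and Powell (2012) need at least as many periods as coefficients. Botosaru and Powell (2026) obtain moments from fewer equations by combining different regressor histories. In a VAR, different histories select different subpopulations, and removing this selection is our main difficulty. With predetermined regressors and errors restricted only in mean, even the average coefficient is not identified (Chamberlain, 2022; Lee, 2025).

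Positive results for dynamic panels concern mainly one autoregressive coefficient per subject (Robinson, 1978; Pesaran and Yang, 2024; Song et al., 2026). Mavroeidis et al. (2015) assume that the map from the coefficient distribution to the data distribution is injective, which fails here when $T\le d$. Tang and Yu (2026) study random-coefficient dynamic panels without an order condition on $T$. To our knowledge, no earlier result treats a closed system of $d$ lagged variables with a length free of $d$.

Several of our ideas have precedents. Conditioning on subjects who stay in place is used by Graham and Powell (2012) and Hoderlein and White (2012). Recovering coefficient distributions from projections is the basis of random coefficient regression (Beran and Hall, 1992). Masten (2018) found identified marginals with an unidentified joint law in simultaneous equations.

### 1.3 Contributions

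First, we show that four is the exact number of time points needed to identify the common paths under a common innovation law, for every $d\ge4$. That law may be unknown, heavy-tailed and correlated across variables. Second, in the Gaussian version of the model of Kim et al. (2025), we derive an inversion formula for the distribution of each path. It leads to an estimator and tests with finite-sample guarantees at $T=10$. Third, we prove lower bounds showing where these conclusions stop. The identification results are summarized below.

| Target | Innovations | $T$ sufficient | $T$ insufficient |
|---|---|---|---|
| Nullity, homogeneity, sizes of separated groups | common law | $3$ | |
| Common paths, mean matrix | common law | $4$ | $3$ |
| Distribution of a path | diagonal Gaussian | $10$ | $3$ |
| Joint distribution of $r$ columns | diagonal Gaussian | $5r+5$ | $r$ |
| Common paths, mean matrix | correlated Gaussian | | $d-2$ |
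| Proportion with a path, given a gap at zero | correlated Gaussian | $2$ | |

### 1.4 Organization of Paper

Section 2 describes the models and the identification argument. Sections 3 and 4 give the estimator and the tests, and Section 5 discusses limitations. Formal statements and all proofs are in the Supplementary Material.

## 2 Model Description

### 2.1 Multi-VAR Model

We work with lag order one, as in the theory of Kim et al. (2025). A subject follows
$$X_t=\Phi X_{t-1}+\epsilon_t,\qquad t=2,\dots,T,\qquad X_t\in\mathbb R^d.\tag{1}$$
A *population* is a joint law for $X_1$ and the parameters of a subject. Given these, the innovations are i.i.d. The matrix $\Phi$ takes values in a bounded set, which need not be known. We consider three models.

- **Model I (common law).** The innovations of all subjects have the same unknown density $f$, positive and continuously differentiable on $\mathbb R^d$.
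- **Model II (diagonal Gaussian).** $\epsilon_t\sim\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ is subject-specific, with variances in a compact subset of $(0,\infty)$.
- **Model III (correlated Gaussian).** $\epsilon_t\sim\mathcal N(0,\Sigma)$ and each series is stationary. The pair $(\Phi,\Sigma)$ lies in a compact set on which $\Phi$ is stable and $\Sigma$ is positive definite.

In Models I and II, $X_1$ may depend on the parameters in any way, and $\Phi$ need not be stable. For a stationary series we write $\Gamma=\operatorname{Var}(X_t\mid\Phi,\Sigma)$. Throughout, $\iota=\sqrt{-1}$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $^\top$ is the transpose without conjugation.

### 2.2 Proposed Identification

A quantity is *identified from $T$ time points* in a model if it takes the same value for any two populations of that model with the same law of $(X_1,\dots,X_T)$.

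Let $\nu_{ij}$ be the distribution of $\Phi_{ij}$ across subjects. A bounded interval is *isolating* if neither endpoint lies in the support of $\nu_{ij}$. Fix $\eta\in(0,1]$.

**Assumption 2.1.** There is a number $\alpha$ such that $\nu_{ij}$ gives mass at least $4/7$ to $[\alpha-\eta,\alpha+\eta]$, has conditional mean $\alpha$ on this interval, and gives no mass to $\{t:\eta<|t-\alpha|<5\eta\}$.

We call $\alpha$ the *center* of $\nu_{ij}$ and the points within $\eta$ of it *inliers*. The center is unique. Indeed, two inlier intervals must intersect, so each lies within $3\eta$ of the other center, and $\nu_{ij}$ has the same restriction to both. The common path $\alpha^{(0)}_{ij}$ is this center. The aggregation assumption of Kim et al. (2025) implies Assumption 2.1 with $\eta=\delta_{\rm out}/5$ in their notation, and their common path is the same inlier mean.

The argument in Model I starts from subjects who move from $X_1=x$ to a point $\lambda z$ very near the origin. Their next observation reveals the distribution of $\Phi z$, for any direction $z$ we choose. These subjects are not representative, since they are selected with weight $f(-\Phi x)$. Choosing $z=x$ measures that weight, but the joint law of $\Phi x$ and $\Phi_{ij}$ is not directly available.

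Two observations overcome this. A gap in the support of $\nu_{ij}$ lets us separate the inliers for $z$ near $e_j$, and analytic continuation carries the separation to $z=x$, where the weight can be removed. A fourth time point then cancels the weight to first order around $z=x$. This is enough because $z\mapsto\Phi z$ is linear. The result is Proposition S.1.

## 3 Estimation

### 3.1 Inversion Formula

Consider Model II. Put $Q=\Sigma^{-1}=\operatorname{diag}(q_1,\dots,q_d)$, $M=Q+\Phi^\top Q\Phi$ and $N=T-1$. For one subject, the density of $(X_2,\dots,X_T)$ given $X_1=x_1$ is
$$\det\Big(\frac{Q}{2\pi}\Big)^{N/2}\exp\Big\{\tfrac12x_1^\top Qx_1-\tfrac12x_T^\top Qx_T-\tfrac12\sum_{t=1}^Nx_t^\top Mx_t+\sum_{t=1}^Nx_{t+1}^\top Q\Phi x_t\Big\}.\tag{2}$$
This is an entire function. Take $T=10$ and evaluate it along the complex trajectory
$$\zeta=(x,\ 0,\ \iota x,\ 0,\quad u,\ v,\ \iota u,\ \iota v,\ 0,\quad y).\tag{3}$$
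The terms containing $M$ cancel in pairs. The last sum equals $v^\top Q\Phi u+\iota u^\top Q\Phi v-v^\top Q\Phi u$. Hence (2) becomes
$$\det(Q/2\pi)^{9/2}\exp\{\tfrac12x^\top Qx-\tfrac12y^\top Qy+\iota u^\top Q\Phi v\}.\tag{4}$$

Now let the series be stationary, and set $y_l=(x_l^2+|w_l|^2)^{1/2}$ with $w_l\in\mathbb R^9$, $l\in[d]$. The joint density $p$ of the ten observations then satisfies
$$p(\zeta)=g(x,w)\exp\{\iota u^\top Q\Phi v\},\tag{5}$$
where $g$ is the density of independent vectors $x\sim\mathcal N(0,\Gamma)$ and $w_l\sim\mathcal N(0,\sigma_l^2I_9)$. The function $g$ depends on all parameters of the subject, but it integrates to one. Integrating (5) therefore removes it for all subjects at once.

### 3.2 Estimation Procedure

Let $\mathbf X_l=(X_{l,1},\dots,X_{l,10})$ be the series of variable $l$ for one subject. Fix a path $(i,j)$ and a moment order $n\in[m]$. The tuning parameters are a radius $R\ge1$, positive integers $L$, $J$, $m$, and a tolerance $\delta_0$. They are chosen in the proof of Proposition S.4.

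**Extrapolation:** With $P_b$ the Legendre polynomials, define
$$\kappa(t,z)=1_{\{|t|\le R\}}\sum_{b=0}^L\frac{2b+1}{2R}P_b(t/R)P_b(z/R),\qquad t\in\mathbb R,\ z\in\mathbb C.$$
This kernel estimates a density at a complex point. In (3), take $u=R\omega e_i$ with $|\omega|=1$, take $v=Re_j$, and take $y$ as in (5). Write $\zeta_{l,t}$ for the entry of variable $l$ at time $t$, and let $\mathcal B=\{(x_l,w_l):x_l^2+|w_l|^2\le R^2\}$. Set
$$h_l=\int_{\mathcal B}\prod_{t=1}^{10}\kappa(X_{l,t},\zeta_{l,t})\,dx_l\,dw_l,\qquad l\ne i,$$
$$h_i=\frac{n!}{c_n}\operatorname*{ave}_{|\omega|=1}\int_{\mathcal B}\Big(\frac{|w_i|^2}{\iota R^2\omega}\Big)^n\prod_{t=1}^{10}\kappa(X_{i,t},\zeta_{i,t})\,dx_i\,dw_i.$$
The average is uniform over the complex unit circle, and $c_n=\mathbb E(\chi^2_9)^n=9\cdot11\cdots(2n+7)$. Each $h_l$ is a function of $\mathbf X_l$ alone.

**Aggregation:** By (5), the product $\prod_lh_l$ is nearly unbiased for $\Phi_{ij}^n$, but it can be exponentially large in $d$. We keep only its low-order terms,
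$$U=\prod_{l\in\{i,j\}}h_l\ \sum_{A\subseteq[d]\setminus\{i,j\},\ |A|\le J}\ \prod_{l\in A}(h_l-1).\tag{6}$$
The sum consists of elementary symmetric polynomials and takes $O(dJ)$ operations once the $h_l$ are known. Let $\hat M_{ij,n}$ be the average of $\operatorname{Re}U$ over the $K$ subjects.

**Identification:** Consider all distributions on $[-1,1]$ that satisfy Assumption 2.1 and whose $n$th moment is within $\delta_0$ of $\hat M_{ij,n}$ for every $n\in[m]$. Let $\hat\alpha^{(0)}_{ij}$ be the infimum of their centers, or zero if there are none.

Suppose each transition matrix has at most $s$ nonzero off-diagonal paths. Proposition S.4 shows that $(2^sd/\delta)^{Cs}$ subjects suffice to estimate all common paths within $\delta$. The subjects' parameters are arbitrary fixed values within the stated bounds, and no condition is imposed on the sparsity of $\Gamma^{-1}$.

## 4 Hypothesis Tests

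The three hypotheses of Kim et al. (2025) can be tested from ten time points. Under the sample size conditions of Proposition S.4, each of the following statements holds simultaneously over paths with probability at least $1-\delta$.

**Test of significance:** Reject $\alpha^{(0)}_{ij}=0$ if $|\hat\alpha^{(0)}_{ij}|>\delta$. Among paths satisfying Assumption 2.1, no true null is rejected and every $|\alpha^{(0)}_{ij}|>2\delta$ is detected.

**Test of homogeneity:** Reject $\Phi^{(1)}_{ij}=\dots=\Phi^{(K)}_{ij}$ if $\hat M_{ij,2}-\hat M_{ij,1}^2>4\delta$. This statistic is within $4\delta$ of the variance of the path across subjects. Hence no true null is rejected and every variance above $8\delta$ is detected.

**Test of nullity:** Reject $\Phi^{(1)}_{ij}=\dots=\Phi^{(K)}_{ij}=0$ if $\hat M_{ij,2}>\delta$. No true null is rejected and every mean square above $2\delta$ is detected.

The last two tests do not use Assumption 2.1.

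## 5 Discussion

Long series are not needed to learn the common paths. What matters is the innovation structure. A common law or diagonal Gaussian covariances give a length free of $d$, whereas subject-specific correlations force a length of at least $d-1$.

The results have limitations. The estimator converges at a slow polynomial rate in $K$, with constants that we have not optimized, and we do not claim that it is competitive at usual sample sizes. The optimal power of $d$ in the number of subjects lies between $1$ and $Cs$ and is not determined. The length four in Model I is exact, but the length ten in Model II may be reducible. Higher lag orders are not covered, and subject-specific intercepts are covered only as in Remark S.1.

---

# Supplementary Material

Section S.1 states the results and Section S.2 proves them. The lemmas used there are collected in Section S.3.

## S.1 Theoretical Results

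### S.1.1 Theory on Identification

The three propositions below hold for every $d$ and all $i,j\in[d]$.

**Proposition S.1.** *In Model I:*

*(a) Three time points identify $f$, the support of $\nu_{ij}$, and $\nu_{ij}(I)$ for every isolating interval $I$.*

*(b) Four time points identify $\mathbb E[\Phi1_{\{\Phi_{ij}\in I\}}]$ for every isolating interval $I$. In particular, they identify $\mathbb E\Phi$ and, under Assumption 2.1, the common path $\alpha^{(0)}_{ij}$.*

*(c) For $n\ge1$, $2n+3$ time points identify the first $n$ moments of $\nu_{ij}$.*

By (a), three time points already identify the common path when all inliers share exactly the same value.

**Proposition S.2.** *In Model II, for any $v_1,\dots,v_r\in\mathbb R^d$, $5r+5$ time points identify the joint law of $(X_1,\Sigma,\Phi v_1,\dots,\Phi v_r)$. In particular, ten time points identify $\nu_{ij}$.*

No separation is needed here, so the common path may be defined by any functional of $\nu_{ij}$, such as the median.

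**Proposition S.3.** *Suppose two populations in Model III have the same law of $(X_1,X_2)$, and $I$ is isolating for both. Then they have the same value of $\nu_{ij}(I)$. In particular, two time points identify $\mathbb P(\Phi_{ij}\ne0)$ among populations in which the nonzero values of $\Phi_{ij}$ are bounded away from zero.*

### S.1.2 Theory on Estimation

**Assumption S.1.** The $K$ subjects are independent stationary Gaussian series (1) with nonrandom parameters. For each $k$, $\|\Phi^{(k)}\|\le\rho<1$, $\Phi^{(k)}$ has at most $s\ge1$ nonzero off-diagonal entries, and $\Sigma^{(k)}$ is diagonal with entries in $[\sigma^2_{\min},\sigma^2_{\max}]\subset(0,\infty)$.

Here $\nu_{ij}$ is the empirical distribution of $\Phi^{(1)}_{ij},\dots,\Phi^{(K)}_{ij}$.

**Proposition S.4.** *Suppose Assumption S.1 holds, $T=10$ and $\delta\in(0,1/2]$. There are a constant $C$ depending only on $(\rho,\sigma_{\min},\sigma_{\max})$ and a constant $C_\eta$ depending also on $\eta$ such that, for suitable tuning parameters, each of the following holds with probability at least $1-\delta$.*

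*(a) If $K\ge(2^{s+m}d/\delta)^{Cs}$, then $|\hat M_{ij,n}-\int t^n\,d\nu_{ij}|\le\delta$ for all $i,j\in[d]$ and $n\in[m]$.*

*(b) If $K\ge(2^sd/\delta)^{C_\eta s}$, then $|\hat\alpha^{(0)}_{ij}-\alpha^{(0)}_{ij}|\le\delta$ for all $(i,j)$ satisfying Assumption 2.1.*

### S.1.3 Lower Bounds

**Proposition S.5.** *The following hold even when all series are stationary and Gaussian.*

*(a) If $d\ge4$ and $\Sigma=I_d$ is known, three time points identify neither $\mathbb E\Phi_{12}$ nor, under Assumption 2.1, $\alpha^{(0)}_{12}$.*

*(b) If $r\le d$ and $\Sigma=I_d$ is known, $r$ time points do not identify the joint law of the first $r$ columns of $\Phi$.*

*(c) In Model III with $d\ge3$, $d-2$ time points identify neither $\mathbb E\Phi_{d1}$ nor, under Assumption 2.1, $\alpha^{(0)}_{d1}$.*

*(d) Let $d\ge4$, $s=3$, $\rho=1/2$ and $[\sigma_{\min}^2,\sigma_{\max}^2]=[1/2,1]$. There is an absolute constant $C$ such that, if $K\le C^{-T}d$, every estimator of $\alpha^{(0)}_{12}$ has error at least $1/2000$ with probability at least $1/3$ for some parameters satisfying Assumption S.1 and $\Phi^{(1)}_{12}=\dots=\Phi^{(K)}_{12}$.*

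The populations in (a) and (b) belong to all three models.

## S.2 Proofs of Theoretical Results

### S.2.1 Proof of Proposition S.1

Fix two populations with the same law of $(X_1,\dots,X_T)$, and call a quantity *known* if it is the same for both. Let $\mathbb P_x$ and $\tilde{\mathbb P}_x$ be their conditional laws of $\Phi$ given $X_1=x$, and write $\mathbb E_x$ for conditional expectation. With $x_1=x$, the conditional density of the remaining observations is
$$p_x(x_2,\dots,x_T)=\mathbb E_x\prod_{t=2}^Tf(x_t-\Phi x_{t-1}).$$
It is continuous because $\Phi$ is bounded. Hence, for almost every $x$ under the law of $X_1$, it is known at every point, and the same is true for shorter lengths. We argue for such $x$ and integrate over $x$ at the end.

*Step 1: the innovation density.* We have $p_x(0,y)=\mathbb E_x[f(-\Phi x)]f(y)$. Normalizing in $y$ shows that $f$ is known.

*Step 2: weighted projections.* Consider the weights
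$$W=f(-\Phi x)\quad(T=3),\qquad W=f(x_2-\Phi x)f(-\Phi x_2)\quad(T=4),\tag{S.1}$$
where $x_2$ is arbitrary. Let $W_\lambda$ be obtained by adding $\lambda z$ to the argument of the last factor of $W$, for $\lambda>0$ and $z\in\mathbb R^d$. Set $x_{T-1}=\lambda z$ and take the Fourier transform of $p_x$ in $x_T$. This gives
$$\hat f(\xi)\,\mathbb E_x[W_\lambda e^{\iota\lambda\xi^\top\Phi z}].$$
The first factor is known and nonzero near $\xi=0$. The second is entire in $\xi$, so it is known for all $\xi$. Put $\xi=u/\lambda$ and let $\lambda\to0$. Since $W_\lambda\to W$ uniformly over bounded $\Phi$,
$$\mathbb E_x[We^{\iota u^\top\Phi z}]\quad\text{is known for all }u,z\in\mathbb R^d.\tag{S.2}$$

Take $z=e_j$ and $u$ proportional to $e_i$. Then the measure $B\mapsto\mathbb E_x[W1_{\{\Phi_{ij}\in B\}}]$ is known. As $W>0$, it has the same null sets as the conditional law of $\Phi_{ij}$. The null sets of $\nu_{ij}$, and hence its support, are therefore known.

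*Step 3: isolating a group.* Let $I$ be isolating and write $\chi=1_{\{\Phi_{ij}\in I\}}$. Apply Lemma S.1 to the signed measure $W(\mathbb P_x-\tilde{\mathbb P}_x)$, the quadratic form $(u,z)\mapsto\iota u^\top\Phi z$ and the point $(e_i,e_j)$. Its hypotheses hold by (S.2) and because the endpoints of $I$ are at positive distance from the common support. Thus (S.2) remains true with $\chi W$ in place of $W$. By uniqueness of Fourier transforms,
$$\mathbb E_x[\chi W\varphi(\Phi z)]\quad\text{is known for every }z\text{ and every continuous }\varphi.\tag{S.3}$$
With $T=3$, $z=x$ and $\varphi(a)=1/f(-a)$, we find that $\mathbb E_x\chi$ is known. This proves (a).

*Step 4: the mean of a group.* Fix $v\in\mathbb R^d$, let $z=x+tv$, and define
$$V_1=\frac{f(-\Phi x)}{f(-\Phi z)},\qquad V_2=\frac{f(x-\Phi x)}{f(x-\Phi z)},\qquad V_3=\frac{f(z-\Phi x)}{f(z-\Phi z)}.$$
Each of $V_1$, $V_1V_2$ and $V_3$ is a weight in (S.1) times a known continuous function of $\Phi z$. For $V_1V_2$ take $x_2=x$, and for $V_3$ take $x_2=z$. By (S.3),
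$$F(t)=\mathbb E_x[\chi\,(V_1+V_3-V_1V_2)\,\Phi z]$$
is known for all $t$.

Put $a=\nabla\log f(-\Phi x)^\top\Phi v$ and $b=\nabla\log f(x-\Phi x)^\top\Phi v$. Uniformly over bounded $\Phi$, as $t\to0$,
$$V_1=1+ta+o(t),\qquad V_2=1+tb+o(t),\qquad V_3=1+tb+o(t).$$
Hence $V_1+V_3-V_1V_2=1+o(t)$, and
$$F(t)=\mathbb E_x[\chi\Phi](x+tv)+o(t).$$
So $F'(0)=\mathbb E_x[\chi\Phi]v$ is known for every $v$, which gives the first claim of (b).

An interval containing the whole support in its interior gives $\mathbb E\Phi$. Whether a number $\alpha$ is the center depends only on the support of $\nu_{ij}$ and on its mass and first moment on $[\alpha-2\eta,\alpha+2\eta]$, which is isolating when the support has the required gap. This proves (b).

*Step 5: moments.* Repeat Step 2 along $(x,0,x,0,\dots,x,\lambda z,x_T)$ with $b$ copies of $x$. This trajectory has length $2b+1$ and limiting weight $f(x)^{b-1}f(-\Phi x)^b$. If $T=2n+3$, then $\mathbb E_x[V_1^b\varphi(\Phi z)]$ is thus known for $b\in[n+1]$. With $z=x+te_j$, it follows that
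$$\mathbb E_x\big[\{1-(1-V_1)^{n+1}\}(e_i^\top\Phi z)^n\big]=\mathbb E_x\big[(e_i^\top\Phi x+t\Phi_{ij})^n\big]+O(t^{n+1})$$
is known. The coefficient of $t^n$ is $\mathbb E_x\Phi_{ij}^n$. Lower moments use shorter trajectories. This proves (c). ∎

**Remark S.1.** Suppose $f$ is given and (1) contains a bounded subject-specific intercept $c$. Then four time points still identify $\mathbb E\Phi$. Replace $\Phi x$ and $\Phi z$ in $V_2$ and $V_3$ by $c+\Phi x$ and $c+\Phi z$. Taking Fourier transforms in $y$ along $(x,z,y)$ and $(x,x,z,y)$, as in Step 2, shows that $\mathbb E_x[(2V_3-V_2V_3)(c+\Phi z)]$ is known. Since $2V_3-V_2V_3=1+o(t)$, its derivative at $t=0$ is $\mathbb E_x[\Phi]v$.

### S.2.2 Proof of Proposition S.2

Use the terminology of the previous proof. The density $p_x$ is an average of (2) over a bounded set of parameters, so it extends to a known entire function. Evaluate it along (3), with the block $(u,v,\iota u,\iota v,0)$ replaced by $r$ consecutive blocks $(u_b,v_b,\iota u_b,\iota v_b,0)$, $b\in[r]$. The trajectory has length $5r+5$. Take $y_l=(x_l^2+2t_l)^{1/2}$ with $t_l\ge0$. The computation leading to (4) shows that
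$$\mathbb E_x\Big[\det(Q)^{N/2}\exp\Big\{-\sum_{l=1}^dt_lq_l+\iota\sum_{b=1}^ru_b^\top Q\Phi v_b\Big\}\Big]$$
is known for all $t_l\ge0$ and $u_b\in\mathbb R^d$. By uniqueness of Fourier–Laplace transforms, the conditional law of $(Q,Q\Phi v_1,\dots,Q\Phi v_r)$, weighted by $\det(Q)^{N/2}$, is known. The weight is a positive function of $Q$ and can be divided out. Finally, $\Phi v_b=Q^{-1}(Q\Phi v_b)$. ∎

### S.2.3 Proof of Proposition S.3

The Fourier transform in $x_2$ of the density of $(X_1,X_2)$, at $x_1=x$, is the continuous function
$$(2\pi)^{-d/2}\,\mathbb E\big[\det(\Gamma)^{-1/2}\exp\{-\tfrac12x^\top\Gamma^{-1}x-\tfrac12u^\top\Sigma u+\iota u^\top\Phi x\}\big].$$
The exponent is a quadratic form in $(u,x)$ with bounded coefficients. Its imaginary part at $(e_i,e_j)$ is $\Phi_{ij}$. Apply Lemma S.1 to the difference of the two populations, weighted by $\det(\Gamma)^{-1/2}$. It shows that the display is still the same for both after $1_{\{\Phi_{ij}\in I\}}$ is inserted in the expectation. Setting $u=0$ and integrating over $x$ gives $\nu_{ij}(I)$. For the last claim, take a sufficiently small interval around zero. ∎

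### S.2.4 Proof of Proposition S.4

Constants $c,C,C_1,C_2,\dots$ depend only on $(\rho,\sigma_{\min},\sigma_{\max})$. Take
$$L=\lceil C_1R^2\rceil,\qquad J=\lceil C_2s\rceil,\qquad R^2=C_3\log(2^{s+m}d/\delta),$$
with $C_1$ from Lemma S.3, then $C_2$ large, then $C_3$ large. By Lemma S.2, $\operatorname{vol}(\mathcal B)\le(2R)^{10}$ and $n!\le c_n$, we have $|h_l|\le H:=12^{10L}$ for all $l$.

First consider (a). Fix a subject. Let $S$ consist of $i$, $j$ and the endpoints of the subject's nonzero off-diagonal paths, so that $|S\setminus\{i,j\}|\le2s$. Since $\Sigma$ is diagonal, the series $\mathbf X_l$, $l\notin S$, are independent of each other and of the series in $S$. Put $b_l=\mathbb Eh_l-1$ for $l\notin S$. By Lemma S.3,
$$\tau:=\sum_{l\notin S}|b_l|\le Cde^{-cR^2}\le e^{-cR^2/2}.$$
Without the restriction $|A|\le J$, (6) would equal $\prod_{l=1}^dh_l$. Lemma S.3 and independence give
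$$\Big|\mathbb E\prod_{l=1}^dh_l-\Phi_{ij}^n\Big|=\Big|\mathbb E\prod_{l\in S}h_l\cdot\prod_{l\notin S}(1+b_l)-\Phi_{ij}^n\Big|\le C^{s+m}e^{-cR^2}e^\tau+e^\tau-1.$$
Every omitted set $A$ has more than $J-2s$ elements outside $S$. Summing separately over $A\cap S$ and $A\setminus S$, the expectations of the omitted terms total at most
$$H^2(H+2)^{2s}\sum_{a>J-2s}\frac{\tau^a}{a!}\le2e^{CsR^2}e^{-c(J-2s)R^2/2}\le e^{-R^2}$$
in modulus, by the choice of $C_2$. Hence $|\mathbb EU-\Phi_{ij}^n|\le\delta/2$ for every subject, by the choice of $C_3$.

Next, since $d\le e^{R^2}$,
$$|U|\le H^2\sum_{a\le J}\{d(H+1)\}^a\le B:=e^{C_4sR^2}.$$
By Hoeffding's inequality and a union bound, all $md^2$ estimators are within $\delta/2$ of their expectations, except with probability $2md^2\exp\{-K\delta^2/(8B^2)\}$. This is at most $\delta$ when $K\ge(2^{s+m}d/\delta)^{Cs}$ with $C$ large. This proves (a).

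For (b), take $m=1+\lceil8\eta^{-2}\log(112/\delta)\rceil$ and $\delta_0=2^{-m}\delta/56$. Apply (a) with $\delta_0$ in place of $\delta$. Its sample size condition follows from $K\ge(2^sd/\delta)^{C_\eta s}$. On the resulting event, $\nu_{ij}$ is one of the distributions considered in the identification step, and the moments of any other one are within $2\delta_0$ of those of $\nu_{ij}$. By Lemma S.4, all their centers are within
$$14\{2^{m+1}\delta_0+4e^{-(m-1)\eta^2/8}\}\le\delta$$
of $\alpha^{(0)}_{ij}$. ∎

### S.2.5 Proof of Proposition S.5

In (a) and (c) we construct a compactly supported signed measure $\mu$ on the parameters such that the mixture of the data distributions under $\mu$ vanishes, while the integral of the path does not. Then $\mu$ has total mass zero. Its normalized positive and negative parts are two populations with the same data distribution and different mean paths. If the path varies by at most $\eta$ on the support of $\mu$, both populations satisfy Assumption 2.1, and their common paths equal their means.

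**(a)** Appending independent white noise coordinates reduces the claim to $d=4$. Let $\Phi$ be antisymmetric with $\|\Phi\|<1$. It commutes with its transpose, so $\Gamma=(I-\Phi^\top\Phi)^{-1}$. Put $\gamma(\Phi)=\det(I-\Phi^\top\Phi)^{1/2}$. The Fourier transform in $x_3$ of the density of $(X_1,X_2,X_3)$ is
$$(2\pi)^{-4}e^{-(|x_1|^2+|x_2|^2+|u|^2)/2}\,\gamma(\Phi)\exp\{(\iota u-x_1)^\top\Phi x_2\}.$$
Use the coordinates $\Phi_{ab}$, $a<b$, and the ultrahyperbolic operator (compare John, 1938)
$$\mathcal D=\partial_{12}\partial_{34}-\partial_{13}\partial_{24}+\partial_{14}\partial_{23}.$$
For $y,z\in\mathbb C^4$, $\partial_{ab}$ multiplies $e^{y^\top\Phi z}$ by $\pi_{ab}=y_az_b-y_bz_a$. The Plücker relation $\pi_{12}\pi_{34}-\pi_{13}\pi_{24}+\pi_{14}\pi_{23}=0$ gives $\mathcal De^{y^\top\Phi z}=0$.

Let $\psi\ge0$ be a smooth bump function and $d\mu=\gamma^{-1}\mathcal D\psi\,d\Phi$. Integration by parts shows that the mixture under $\mu$ vanishes and that
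$$\int\Phi_{12}\,d\mu=\int\psi\,\mathcal D(\Phi_{12}/\gamma)\,d\Phi.$$
The power series $1/\gamma=1+\sum_{a<b}\Phi_{ab}^2+O(\|\Phi\|^4)$ gives $\mathcal D(\Phi_{12}/\gamma)=2\Phi_{34}+O(\|\Phi\|^3)$. The integral is therefore positive if $\psi$ is supported close to a point at which $\Phi_{34}$ is small and positive and the other coordinates vanish.

**(b)** We may take $d=r$. Let $\Phi=O/2$ with $O$ orthogonal, so that $\Gamma=\frac43I$. The density at $(x_1,\dots,x_r)$ depends on $O$ only through $Ox_1,\dots,Ox_{r-1}$. Some reflection $F$ fixes $x_1,\dots,x_{r-1}$. The map $O\mapsto OF$ preserves the density at this point and carries the uniform law on $\{\det O=1\}$ to the uniform law on $\{\det O=-1\}$. These two populations therefore have the same density at every point.

**(c)** Let $n=d-1$ and let $G$ be a symmetric $n\times n$ matrix near the identity. Put $X_t=(Z_t,Y_t)$, where the $Z_t$ are i.i.d. $\mathcal N(0,G)$ and
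$$Y_t=\beta^\top Z_{t-1}+\varepsilon_t,\qquad\beta=G^{-1}e_1/2.$$
The $\varepsilon_t$ are independent Gaussian variables, scaled so that $\operatorname{Var}Y_t=1$. This is a series in Model III with $\Phi_{d1}=\beta_1$. The pairs $(Z_{t-1},Y_t)$ are i.i.d., and their cross-covariance $e_1/2$ is free of $G$. Hence the characteristic function of $T$ observations depends on $G$ only through
$$\exp\Big\{-\tfrac12\operatorname{tr}\Big(G\sum_{t=1}^Tu_tu_t^\top\Big)\Big\}.$$

Let $\mathcal D=\det(\partial_{ab})$, where $\partial_{ab}=\frac12(1+1_{\{a=b\}})\,\partial/\partial G_{ab}$. It multiplies the last display by $\det(-\frac12\sum_tu_tu_t^\top)$, which is zero for $T\le n-1$. So the mixture under $d\mu=\mathcal D\psi\,dG$ vanishes for every smooth bump $\psi\ge0$ near the identity.

The symmetric Cayley identity (Gårding, 1948; see also Caracciolo et al., 2013) states that
$$\mathcal D(\det G)^z=z\big(z+\tfrac12\big)\cdots\big(z+\tfrac{n-1}2\big)(\det G)^{z-1}.$$
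Differentiating at $z=0$ gives $\mathcal D\log\det G=a_n/\det G$ with $a_n>0$. Since $\beta_1=\frac12\partial_{11}\log\det G$, we obtain $\mathcal D\beta_1=-a_n\beta_1/\det G<0$. Thus $\int\beta_1\,d\mu=(-1)^n\int\psi\,\mathcal D\beta_1\,dG\ne0$.

**(d)** We use a mixture over hidden confounders, as in Cai and Guo (2017). Let $\tau=1/10$, and choose all innovation variances so that every variable has variance one. Under the first hypothesis, the only nonzero path of every subject is $\Phi_{12}=\tau^3$. For the second, fix $n=\lfloor d/2\rfloor-1\ge d/5$ disjoint pairs in $\{3,\dots,d\}$. Each subject draws a pair $(a,b)$ uniformly and independently, and has $\Phi_{2a}=\Phi_{ba}=\Phi_{1b}=\tau$, with all other paths zero.

Series $1$ and $2$ have the same joint law under both hypotheses. Both are white noise, and their only nonzero cross-covariance is $\operatorname{Cov}(X_{1,t+1},X_{2,t})=\tau^3$.

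Let $\Lambda_{ab}$ be the likelihood ratio of one subject with pair $(a,b)$ relative to the first hypothesis, and take expectations under that hypothesis. Given series $1$ and $2$, the ratios of distinct pairs are independent with mean one. Hence $\mathbb E\Lambda_{ab}\Lambda_{a'b'}=1$ for distinct pairs.

The two $4T\times4T$ covariance matrices of series $1,2,a,b$ have unit diagonal and at most three other nonzero entries per row, each at most $\tau$. Their eigenvalues thus lie in $[0.7,1.3]$. As $2/1.3>1/0.7$, a Gaussian integral gives $\mathbb E\Lambda_{ab}^2\le C_0^T$ for an absolute constant $C_0$.

The chi-square divergence for $K$ subjects is therefore at most $(1+C_0^T/n)^K-1$, which is below $1/9$ if $K\le d/(50C_0^T)$. The total variation distance is then at most $1/6$. The two common paths differ by $1/1000$. So under one of the hypotheses, and hence for some fixed parameters, the error is at least $1/2000$ with probability at least $5/12$. ∎

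## S.3 Proofs of Lemmas

**Lemma S.1.** *Let $\mu$ be a finite signed measure. Let $q_\theta$ be complex quadratic forms on $\mathbb R^n$, with coefficients bounded and measurable in $\theta$, such that $\int e^{q_\theta(\xi)}d\mu(\theta)=0$ for all $\xi$. Let $\xi_0\in\mathbb R^n$, and let $I$ be a bounded interval such that $\operatorname{Im}q_\theta(\xi_0)$ is bounded away from its endpoints, $|\mu|$-almost everywhere. Then, with $B=\{\theta:\operatorname{Im}q_\theta(\xi_0)\in I\}$,*
$$\int_Be^{q_\theta(\xi)}d\mu(\theta)=0\quad\text{for all }\xi\in\mathbb R^n.$$

*Proof.* Replacing $\xi$ by $\sqrt t\,\xi$ and expanding in $t$ shows that $\int P(q_\theta(\xi))\,d\mu=0$ for every complex polynomial $P$.

For $\xi$ in a neighborhood of $\xi_0$, the values $q_\theta(\xi)$ lie almost everywhere in at most three disjoint closed rectangles. Their imaginary parts are below, inside and above $I$, and the middle rectangle corresponds to $\theta\in B$. The union of the rectangles has connected complement. By Runge's theorem, the function equal to $e^z$ near the middle rectangle and to zero near the others is a uniform limit of polynomials on this union.

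Hence $\int_Be^{q_\theta(\xi)}d\mu=0$ near $\xi_0$. This integral is real analytic in $\xi$, so it vanishes everywhere. ∎

**Lemma S.2.** *Let $z\in\mathbb C$ with $|z|\le R$. Then $|\kappa(t,z)|\le12^L/(2R)$. There is a complex measure $\mu_z$ on the circle $\{|\xi|=24R\}$, of total variation at most $2^{-L}$, such that for every entire $F$,*
$$\int\kappa(t,z)F(t)\,dt=F(z)+\int F\,d\mu_z.$$

*Proof.* Laplace's integral $P_b(z)=\pi^{-1}\int_0^\pi(z+\sqrt{z^2-1}\cos\phi)^b\,d\phi$ gives $|P_b|\le1$ on $[-1,1]$ and $|P_b|\le3^b$ on the unit disc. Hence $2R|\kappa|\le(L+1)^23^L\le12^L$.

Let $a_b=\int\kappa(t,z)t^b\,dt-z^b$. By orthogonality, $a_b=0$ for $b\le L$, and always $|a_b|\le2\cdot12^LR^b$. Cauchy's formula for the Taylor coefficients of $F$ gives the stated identity with
$$d\mu_z(\xi)=\frac1{2\pi\iota}\sum_{b>L}a_b\xi^{-b-1}\,d\xi.$$
Its total variation is at most $2\cdot12^L\sum_{b>L}24^{-b}\le2^{-L}$. ∎

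**Lemma S.3.** *There are positive constants $c,C,C_1$, depending only on $(\rho,\sigma_{\min},\sigma_{\max})$, such that the following holds for $R\ge1$ and $L=\lceil C_1R^2\rceil$. Consider a subject satisfying Assumption S.1 and a set $S\subseteq[d]$ with no nonzero path, in either direction, between $S$ and its complement.*

*(a) If $i,j\in S$, then $|\mathbb E\prod_{l\in S}h_l-\Phi_{ij}^n|\le C^{|S|+n}e^{-cR^2}$.*

*(b) If $S=\{l\}$ with $l\notin\{i,j\}$, then $|\mathbb Eh_l-1|\le Ce^{-cR^2}$.*

*Proof.* The variables in $S$ form a stationary VAR by themselves. Let $p$ and $g$ be the densities in (5) for this subsystem. By the usual bounds on its spectral density, the covariance matrix of its ten observations has eigenvalues in $[\sigma_{\min}^2/(1+\rho)^2,\ \sigma_{\max}^2/(1-\rho)^2]$.

Consider (a). Write $\mathcal A$ for the operation
$$\mathcal AF=\frac{n!}{c_n}\operatorname*{ave}_{|\omega|=1}\int_{\mathcal B^S}\Big(\frac{|w_i|^2}{\iota R^2\omega}\Big)^nF(\zeta)\,dx\,dw.$$
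Then $\mathbb E\prod_{l\in S}h_l=\mathcal A\tilde p$, where $\tilde p(\zeta)=\mathbb E\prod_{l\in S}\prod_t\kappa(X_{l,t},\zeta_{l,t})$. The weight multiplying $F$ in $\mathcal A$ has modulus at most one.

*Main term.* By (5), $p(\zeta)=g(x,w)\exp\{\iota R^2\omega q_i\Phi_{ij}\}$. Averaging over $\omega$ selects the $n$th term of the exponential series, so
$$\mathcal Ap=\Phi_{ij}^n\,c_n^{-1}\int_{\mathcal B^S}(q_i|w_i|^2)^ng(x,w)\,dx\,dw.$$
Under $g$, $q_i|w_i|^2\sim\chi_9^2$, so the integral over the whole space is $c_n$. The complement of $\mathcal B^S$ has $g$-probability at most $C|S|e^{-cR^2}$. The Cauchy–Schwarz inequality, $c_{2n}\le4^nc_n^2$ and $|\Phi_{ij}|\le1$ give
$$|\mathcal Ap-\Phi_{ij}^n|\le2^n(C|S|e^{-cR^2})^{1/2}.\tag{S.4}$$

*Extrapolation error.* On $\mathcal B^S$, all entries of $\zeta$ have modulus at most $R$. Apply Lemma S.2 in each of the $10|S|$ coordinates. This writes $\tilde p(\zeta)-p(\zeta)$ as a sum of fewer than $2^{10|S|}$ terms, indexed by nonempty sets of coordinates. A term with $b$ coordinates has modulus at most $2^{-Lb}\sup_\Delta|p(\zeta+\Delta)|$, where $|\Delta|^2\le b(25R)^2$.

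The precision matrix of $p$ has bounded norm. So for any fixed $c_0>0$,
$$|p(\zeta+\Delta)|\le|p(\zeta)|e^{C|\Delta||\zeta|+C|\Delta|^2}\le|p(\zeta)|e^{c_0|\zeta|^2+C'bR^2},$$
with $C'$ depending on $c_0$. Moreover, $|p(\zeta)|\le g(x,w)e^{CR^2}$ and $|\zeta|^2=3|x|^2+|w|^2+4R^2$. Choose $c_0$ small enough that $\int g\,e^{c_0(3|x|^2+|w|^2)}\le2^{|S|}$. Then
$$|\mathcal A\tilde p-\mathcal Ap|\le2^{11|S|}\max_{b\ge1}2^{-Lb}e^{C''bR^2}\le2^{11|S|}e^{-R^2}$$
for $C_1$ large. Together with (S.4), this proves (a).

Part (b) follows from the same argument with $u=v=0$ and $n=0$. ∎

**Lemma S.4.** *Let $\nu$ and $\tilde\nu$ be distributions on $[-1,1]$ satisfying Assumption 2.1, with centers $\alpha$ and $\tilde\alpha$. Suppose $m\ge2$ and their first $m$ moments differ by at most $\gamma$. Then*
$$|\alpha-\tilde\alpha|\le14\beta,\qquad\beta:=2^m\gamma+4e^{-(m-1)\eta^2/8}.$$

*Proof.* We may assume $\beta<1/7$. For an interval $I$ and $t\in[-1,1]$, let $B_I(t)$ be the probability that the average of $m-1$ independent signs with mean $t$ lies in $I$. This is a Bernstein polynomial of degree at most $m-1$, with values in $[0,1]$. The absolute values of its coefficients sum to at most $2^{m-1}$. Hence the integrals of $B_I(t)$ under $\nu$ and $\tilde\nu$ differ by at most $2^m\gamma$, and so do those of $tB_I(t)$. By Hoeffding's inequality,
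$$|B_I(t)-1_I(t)|\le2e^{-(m-1)\eta^2/8}$$
whenever $t$ is at least $\eta/2$ away from the endpoints of $I$.

First take $I=[\alpha-3\eta/2,\alpha+3\eta/2]$. We obtain
$$\tilde\nu([\alpha-2\eta,\alpha+2\eta])\ge4/7-\beta>3/7.$$
So this interval contains inliers of $\tilde\nu$, and $|\alpha-\tilde\alpha|\le3\eta$.

Next let $I$ have midpoint $(\alpha+\tilde\alpha)/2$ and radius $3\eta$. The inliers of both distributions are within $5\eta/2$ of the midpoint, and the remaining mass is at distance at least $7\eta/2$. Hence
$$|\nu(I)-\tilde\nu(I)|\le\beta,\qquad|\alpha\nu(I)-\tilde\alpha\tilde\nu(I)|\le\beta.$$
Since $|\tilde\alpha|\le1$ and $\nu(I)\ge4/7$, it follows that $|\alpha-\tilde\alpha|\le7\beta/2$. ∎
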